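# TAUT STRINGS, KUIPER METRICS AND THE DISTANCE TO $k$-MODALITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the taut string in a Kolmogorov tube is the image of every function in the tube under a diffusion kernel which creates no modes. Whenever the tube covers the true distribution, the density of the string is therefore an exact smoothed version of the true density. It minimizes over the tube all $L^p$ distances and convex divergences to the functions with $k$ modes, for all $k$ at once. This leads to a solution of the $\kappa$-Kuiper density problem of Davies and Kovac (2004): for distinct observations the Kuiper distance to the $k$-modal densities is given exactly by a one-parameter family of strings, and it can be computed to accuracy $\eta$ in time polynomial in $n$, $\kappa$ and $1/\eta$. We then prove that, for every density with at most $k+m$ modes, the Kuiper distance of order $2m+1$ to the $k$-modal densities *equals* the $L^1$ distance to them. No smaller order has this property. For such densities the $L^1$ distance can thus be estimated at the rate $\sqrt{m/n}$, without conditions on smoothness, size or support. This rate is optimal up to a factor $\sqrt{\log(em)}$, and it is attained, without knowledge of $m$, by a lower confidence bound which is valid for all densities.

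## 1. Contents

Section 1.1 states two problems, Section 1.2 summarizes the answers and Section 1.3 describes earlier work. Section 2 explains why the usual arguments do not apply. The representation of the taut string by a diffusion kernel is the subject of Section 3. In Section 4 it is used to solve the Kuiper problem and to determine the correct order of the metric. Section 5 gives upper and lower bounds on i.i.d. test beds. The proofs are in Section 6.

### 1.1. The two problems

Let $\mathcal M_k$ be the set of nonnegative integrable functions $g$ on $\mathbb R$ with at most $k$ modes. This means that, for some points
$$-\infty=\tau_0<\tau_1\le\dots\le\tau_{2k-1}<\tau_{2k}=\infty,$$
$g$ is nondecreasing on each $(\tau_{2i-2},\tau_{2i-1})$ and nonincreasing on each $(\tau_{2i-1},\tau_{2i})$. We write $\mathcal F_k$ for the probability densities in $\mathcal M_k$. Capital letters denote primitives, and $E_n$ is the empirical distribution function of the data $x_1<\dots<x_n$, $n\ge2$.

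The Kuiper metric of order $\kappa$ is $d^\kappa(F,G)=\|F-G\|_\kappa$, where
$$\|R\|_\kappa=\sup\Big\{\sum_{j=1}^{\kappa}|R(b_j)-R(a_j)|:\ a_1\le b_1\le a_2\le\dots\le b_\kappa\Big\}.$$
For an i.i.d. sample from a continuous $F$ the law of $d^\kappa(E_n,F)$ does not depend on $F$. Its $\alpha$-quantile is denoted by $\mathrm{qu}(n,\alpha,d^\kappa)$. The following is Problem 3.2 of Davies and Kovac (2004).

**Problem 1.1** ($\kappa$-Kuiper problem). Find the least $k=k_n$ such that some $g\in\mathcal F_k$ satisfies $d^\kappa(E_n,G)\le \mathrm{qu}(n,\alpha,d^\kappa)$.

Davies and Kovac had no algorithm for this problem. They narrowed a Kolmogorov tube until its taut string met a Kuiper criterion. This gives an adequate approximation, but nothing ensures that it is a simplest one. They also found in simulations, calibrated on the distance to unimodality, that the order $\kappa=2p-1$ works best for densities with $p$ modes.

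The number of modes is changed by arbitrarily small perturbations of a density. If models are regarded as approximations, it is more informative to know how much mass must be moved to obtain a given modality. Put
$$\Delta_k(f)=\inf_{g\in\mathcal F_k}\|f-g\|_1,\qquad \delta_k^\kappa(F)=\inf_{g\in\mathcal F_k}d^\kappa(F,G).$$
Thus $\Delta_k(f)$ is twice the total variation distance from $f$ to the $k$-modal densities.

**Problem 1.2** (Distance problem). Given an i.i.d. sample from $f$, determine $\Delta_k(f)$, or bound it from below with prescribed confidence, as accurately as possible.

### 1.2. The results

Everything rests on one property of the taut string. If $f$ is any density whose distribution function lies in the tube, the density $s$ of the string satisfies
$$s=Kf$$
for a symmetric sub-Markov kernel $K$ which creates no modes (Theorem 3.2). The kernel is linear, so it can also be applied to any approximation $g$ of $f$. This gives an approximation $Kg$ of $s$ which is at least as simple and at least as close. There are three main consequences.

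(i) For distinct data, $\delta_k^\kappa(E_n)$ is given by an exact formula in terms of taut strings (Theorem 4.1). Problem 1.1 can then be solved in polynomial time up to a prescribed tolerance in the threshold.

(ii) If $f\in\mathcal F_{k+m}$, then $\delta_k^{2m+1}(F)=\Delta_k(f)$, and the order $2m+1$ cannot be lowered (Theorem 4.3). For $k=1$ and a density with $p$ modes, this order is $2p-1$.

(iii) On $\mathcal F_{k+m}$, Problem 1.2 can be solved with an error of order $\sqrt{m/n}$. The constant is absolute, and in particular does not depend on $k$ (Theorem 5.1). At most a factor $\sqrt{\log(em)}$ could be gained by any other method (Theorem 5.2).

### 1.3. Previous work

Two minimality properties of the taut string are known. It has the fewest modes in the tube [Hartigan and Hartigan (1985), Hartigan (2000), Davies and Kovac (2001), Dümbgen and Kovac (2009), Bauer et al. (2017)]. It also minimizes the integral of every convex function of the derivative [Scherzer et al. (2009), Kruglyak and Setterqvist (2016), Kirisits, Scherzer and Setterqvist (2019)]. Corollary 3.3 contains both properties, for the end conditions used here.

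The equation which defines our kernel is familiar as the lagged diffusivity form of total variation denoising [Vogel and Oman (1996)]. There it connects the solution with the data. We use it to connect the solution with an arbitrary member of the tube, such as the unknown density. The use of smoothers which create no modes is the basis of the scale space approach of Chaudhuri and Marron (2000).

One-sided inference for functionals of a density goes back to Donoho (1988). The dip, the excess mass of Müller and Sawitzki (1991) and the signatures of Bauer et al. (2017) measure departure from a given modality on a weaker scale than $L^1$. Dümbgen and Walther (2008) and Li et al. (2020) give multiscale lower bounds for the number of modes, but not for $\Delta_k$.

Kuiper metrics of higher order are equivalent to the $\mathcal A_\kappa$ distances of Devroye and Lugosi (2001), for which Acharya et al. (2017) give fast approximate projections onto piecewise polynomials. The closest precursor of (ii) and (iii) known to us is due to Daskalakis, Diakonikolas and Servedio (2014). For a discrete distribution with $p$ extremes, they distinguish monotonicity from being $\eta$-far from monotone with $O(p/\eta^2)$ observations. We estimate the distance itself, for every $k$, and the cost depends only on the number of surplus modes. Testing without a bound on the modality is treated by Canonne et al. (2018).

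The proofs also use the explicit total variation flow of step functions [Steidl et al. (2004), Bonforte and Figalli (2012)], a variant of the duality for truncated variation [Łochowski (2013)] and moment matching [Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011)].

## 2. The difficulties of the problems

The set $\mathcal F_k$ is not convex. With fixed turning points Problem 1.1 reduces to linear programming, but there are of the order of $\binom{n}{2k-1}$ ways to place these points.

For Problem 1.2 one cannot first estimate $f$, since no estimator is uniformly $L^1$-consistent even on $\mathcal F_1$ [Devroye and Györfi (1985), Chapter 4]. For the same reason, no Kuiper metric of fixed order controls $\|f-g\|_1$ for all unimodal $f$ and $g$. Even the distance to a single known distribution of bounded modality needs a sample size which grows with the size of the domain [Daskalakis et al. (2013)]. The identity in (ii) thus holds only after the infimum over $g$ has been taken.

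Finally, every density is close in the Kolmogorov metric to densities with many narrow peaks. Useful upper confidence bounds for $\Delta_k(f)$ are therefore impossible without a restriction on $f$ [see Donoho (1988)]. The only restriction we use for them is a bound on the modality. Our lower confidence bounds need none.

## 3. Taut strings and diffusion kernels

### 3.1. Taut strings

Functions of bounded variation are taken to be right continuous and are identified with signed measures. We write $V^+(T)$ and $V^-(T)$ for the positive and negative variation of $T$, and $V=V^++V^-$. For an integrable function $h$ we put $V^\pm(h)=\int h^\pm$.

Step functions have compact support and finitely many steps. A *plateau* of a step function is a maximal interval of constancy. A bounded plateau is a *peak* if it is higher than both neighbours and a *trough* if it is lower than both. A nonnegative step function belongs to $\mathcal M_k$ if and only if it has at most $k$ peaks.

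For a distribution function $E$, the tube $\mathcal T(E,\varepsilon)$ consists of all $T$ of bounded variation with $\sup|T-E|\le\varepsilon$. A continuous $S\in\mathcal T(E,\varepsilon)$ is called *taut* if its derivative $s$ is a step function and
$$S(\xi)=\begin{cases}E(\xi-)+\varepsilon&\text{at each upward jump }\xi\text{ of }s,\\ E(\xi)-\varepsilon&\text{at each downward jump }\xi\text{ of }s.\end{cases}\tag{3.1}$$

For $E=E_n$ and $1/(2n)\le\varepsilon\le1/2$ such a function $S_\varepsilon$ exists. Minimize
$$\sum_i \frac{(y_{i+1}-y_i)^2}{x_{i+1}-x_i}\qquad\text{subject to}\qquad \frac in-\varepsilon\le y_i\le\frac{i-1}n+\varepsilon .$$
Interpolate the points $(x_i,y_i)$ linearly and continue by constants. The Kuhn–Tucker conditions are exactly (3.1). By (3.1) a trough of the derivative $s_\varepsilon$ has positive integral, so $s_\varepsilon\ge0$. It follows that $S_\varepsilon$ stays in the tube between the observations.

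This string runs from $(x_1,\varepsilon)$ to $(x_n,1-\varepsilon)$, so its mass is $1-2\varepsilon$. It differs from the string of Davies and Kovac (2004) only in these end points. For $0<\varepsilon<1/(2n)$ the tube contains no continuous function, and we define
$$S_\varepsilon=(1-2n\varepsilon)E_n+2n\varepsilon\,S_{1/(2n)}.\tag{3.2}$$

### 3.2. Diffusion kernels

Let $J_1,\dots,J_r$ be consecutive bounded intervals with lengths $\ell_j>0$, and let $a_0,\dots,a_r\ge0$. For a finite signed measure $\mu$, or an integrable function, let $K\mu$ be the step function which vanishes outside these intervals and whose values $v_j$ on $J_j$ solve
$$\ell_jv_j-a_j(v_{j+1}-v_j)+a_{j-1}(v_j-v_{j-1})=\mu(J_j),\qquad v_0=v_{r+1}=0.\tag{3.3}$$
We call $K$ a *diffusion kernel*. It forms a histogram and then performs one implicit step of a heat equation with variable conductance. If all $a_j$ vanish, it simply averages over the intervals.

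**Lemma 3.1.** *The system (3.3) has a unique solution, and the following hold.*

(a) *$K\mu(x)=\int K(x,y)\,\mu(dy)$, where $K(x,y)=K(y,x)\ge0$ and $\int K(x,y)\,dy\le1$. In particular $V^\pm(K\mu)\le V^\pm(\mu)$.*

(b) *$K\mathcal M_k\subset\mathcal M_k$ for every $k$.*

### 3.3. The string as a smoothed version of the density

**Theorem 3.2.** *Let $S$ be taut in $\mathcal T(E,\varepsilon)$, with derivative $s\not\equiv0$. For every $T\in\mathcal T(E,\varepsilon)$ there is a diffusion kernel $K$ such that $s=K(dT)$.*

The kernel depends on $T$, and is used only as a tool in proofs. To state its consequences let $\mathcal M_0=\{0\}$. For a lower semicontinuous convex $\varphi:[0,\infty)^2\to[0,\infty]$ with $\varphi(0,0)=0$, put
$$D_{\varphi,k}(h)=\inf_{g\in\mathcal M_k}\int\varphi(h,g),\qquad \Lambda_k(h)=\inf_{g\in\mathcal M_k}\max\{V^+(h-g),V^-(h-g)\}.$$
The choices $|u-v|^p$ with $p\ge1$, $(\sqrt u-\sqrt v)^2$ and $u\log(u/v)-u+v$ for $\varphi(u,v)$ give the $L^p$, Hellinger and Kullback–Leibler discrepancies from $\mathcal M_k$. The case $k=0$ gives convex functionals of $h$.

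**Corollary 3.3.** *Let $S$ be as in Theorem 3.2, and let $f$ be a nonnegative integrable function with a primitive in the tube. Then $s$ has no more modes than $f$, and*
$$D_{\varphi,k}(s)\le D_{\varphi,k}(f),\qquad \Lambda_k(s)\le\Lambda_k(f)\qquad\text{for all }\varphi\text{ and }k.$$
*If $f$ is a probability density and $k\ge1$, then $2\Lambda_k(f)=\Delta_k(f)$.*

Suppose that the data are i.i.d. with density $f$, and that $\varepsilon<1/2$ is the $\alpha$-quantile of the Kolmogorov statistic. Then $s_\varepsilon=Kf$ with probability at least $\alpha$. A single string thus gives simultaneous lower confidence bounds for all these functionals. Since the string belongs to the tube, the bounds are the exact minima over the tube.

## 4. Kuiper metrics

### 4.1. The solution of the Kuiper problem

For $0<\varepsilon\le1/2$ define
$$\Gamma_k(\varepsilon)=\inf_{g\in\mathcal M_k}\Big\{V(S_\varepsilon-G)+\Big(\Big|1-2\varepsilon-\int g\Big|-2\varepsilon\Big)_+\Big\}.\tag{4.1}$$
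For $\varepsilon\ge1/(2n)$ the first term is $\|s_\varepsilon-g\|_1$. The second accounts for the requirement that a density has mass one.

**Theorem 4.1.** *For distinct data and all $k,\kappa\ge1$,*
$$\delta_k^\kappa(E_n)=\inf_{0<\varepsilon\le1/2}\{2\kappa\varepsilon+\Gamma_k(\varepsilon)\}.\tag{4.2}$$

The Kuiper problem is therefore solved in two stages: compute a taut string, and then remove its cheapest modes in $L^1$. The same functions $\Gamma_k$ serve for every order $\kappa$.

**Corollary 4.2.** *Let the data be distinct and let $0<\eta<1$. With a number of arithmetic operations polynomial in $n$, $\kappa$ and $1/\eta$, one can compute for every $k\le n$ a step density $g_k\in\mathcal F_k$ and a number $\tilde\delta_k$ with*
$$d^\kappa(E_n,G_k)\le\tilde\delta_k\le\delta_k^\kappa(E_n)+\eta .$$
*If Problem 1.1 has a solution $k_n$, the first $g_k$ with $\tilde\delta_k\le \mathrm{qu}(n,\alpha,d^\kappa)+\eta$ has at most $k_n$ modes.*

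The formula (4.2) is exact. We do not claim a polynomial algorithm for $\eta=0$.

### 4.2. The order of the metric

Clearly $\delta_k^\kappa(F)\le\Delta_k(f)$, and the left side increases with $\kappa$. The next theorem says when equality is reached.

**Theorem 4.3.** *Let $k,m\ge1$.*

(a) *If $f\in\mathcal F_{k+m}$ and $\kappa\ge2m+1$, then*
$$\inf_{g\in\mathcal F_k}d^\kappa(F,G)=\inf_{g\in\mathcal F_k}\|f-g\|_1 .$$

(b) *There is an $f\in\mathcal F_{k+m}$ for which this fails for every $\kappa\le2m$.*

(c) *Every density $f$ satisfies $\Delta_k(f)-2\Delta_{k+m}(f)\le\delta_k^{2m+1}(F)\le\Delta_k(f)$.*

Hence $2p-1$ is the smallest order which registers the whole distance from unimodality for all densities with $p\geq 2$ modes. This is a theoretical counterpart of the rule found by Davies and Kovac.

## 5. Performance on test beds

In this section the data are an i.i.d. sample from a density $f$, and $C$ denotes an absolute constant. For $0<\alpha<1$ put
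$$q_\kappa=\mathrm{qu}\Big(n,\,1-\frac{1-\alpha}{\kappa(\kappa+1)},\,d^\kappa\Big),\qquad L_k=\sup_{\kappa\ge1}\big(\delta_k^\kappa(E_n)-q_\kappa\big)_+ .$$
Only the orders $\kappa\le2n$ contribute, because $q_\kappa=2$ for $\kappa>2n$.

**Theorem 5.1.** (a) *Let $f\in\mathcal F_p$ and $\kappa\ge2p-1$. With probability at least $\alpha$, the solution of Problem 1.1 satisfies*
$$k_n\le p\qquad\text{and}\qquad\Delta_{k_n}(f)\le2\,\mathrm{qu}(n,\alpha,d^\kappa).$$

(b) *Let $f\in\mathcal F_{k+m}$ with $k,m\ge1$. Then $\delta_k^{2m+1}(E_n)\pm\mathrm{qu}(n,\alpha,d^{2m+1})$ is a confidence interval for $\Delta_k(f)$ of level at least $\alpha$, and*
$$\mathbb E\,\big|\delta_k^{2m+1}(E_n)-\Delta_k(f)\big|\le C\sqrt{m/n}.$$

(c) *Let $f$ be any density. With probability at least $\alpha$, simultaneously for all $k,m\ge1$,*
$$0\le\Delta_k(f)-L_k\le2\Delta_{k+m}(f)+C\sqrt{\frac{m+\log(1/(1-\alpha))}{n}}.\tag{5.1}$$

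By (a), the modes which the Kuiper solution misses can all be removed at a total cost of order $\sqrt{\kappa/n}$. By (c), the bound $L_k$ attains the rate in (b) without knowledge of $m$.

Part (c) also applies to densities with infinitely many modes. For every density, $\Delta_m(f)\to0$ as $m\to\infty$, so the best bound in (5.1) tends to zero as $n\to\infty$, uniformly in $k$. Suppose that $f$ is supported on $[0,1]$ and is Hölder of order $\beta$ there. Piecewise Taylor polynomials on $M$ equal intervals, truncated at zero and normalized, have $O(M)$ modes and error $O(M^{-\beta})$. Hence $\Delta_m(f)=O(m^{-\beta})$, and (5.1) gives the rate $n^{-\beta/(2\beta+1)}$. This holds for every $\beta>0$, although $L_k$ is computed from step functions.

**Theorem 5.2.** *There is an absolute constant $c>0$ such that, for all $k,m\ge1$, all $n\ge n_0(k,m)$ and every estimator $\hat\Delta$,*
$$\sup_{f\in\mathcal F_{k+m}}\mathbb P\bigg(|\hat\Delta-\Delta_k(f)|\ge c\sqrt{\frac{m}{n\log(em)}}\bigg)\ge\frac14 .$$

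For fixed $m$ the minimax rate is therefore $n^{-1/2}$. We leave open whether the logarithmic factor can be gained when $m$ is large.

## 6. Proofs

### 6.1. Proofs for Section 3

**Proof of Lemma 3.1.** The matrix $A$ of (3.3) is symmetric, its off-diagonal entries are nonpositive, and its $j$th row sum is at least $\ell_j>0$. It is therefore invertible, and its inverse $(\gamma_{ij})$ is symmetric and nonnegative. Applying the inverse to $A\mathbf 1\ge\ell$ gives $\sum_j\gamma_{ij}\ell_j\le1$. Put $K(x,y)=\gamma_{ij}$ on $J_i\times J_j$ and $K(x,y)=0$ elsewhere. Since $(K\mu)^\pm\le K(\mu^\pm)$, part (a) follows.

Let $g\in\mathcal M_k$ and $v=Kg\ge0$. Let $Q=J_i\cup\dots\cup J_{i'}$ be a peak or trough of $v$, of height $h$. Summing (3.3) over $Q$ gives
$$h|Q|-\int_Qg=a_{i'}(v_{i'+1}-h)+a_{i-1}(v_{i-1}-h).$$
So the mean of $g$ is at least $h$ on a peak and at most $h$ on a trough. If $v$ has $p$ peaks, we can therefore choose points $y_1<\dots<y_{2p-1}$, different from the $\tau_i$, with
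$$g(y_1)>g(y_2)<g(y_3)>\dots<g(y_{2p-1}).$$
Each of the $p-1$ disjoint intervals $(y_{2i-1},y_{2i+1})$ must contain one of the points $\tau_2,\tau_4,\dots,\tau_{2k-2}$. Hence $p\le k$. $\square$

**Proof of Theorem 3.2.** Let $\xi_0<\dots<\xi_r$ be the jumps of $s$. Let $J_j$ be the interval between $\xi_{j-1}$ and $\xi_j$, where each $\xi_j$ is assigned to the side on which $s$ is larger. Write $s_j$ for the value on $J_j$, and put $s_0=s_{r+1}=0$.

Set $t_j=T(\xi_j-)$ at an upward jump and $t_j=T(\xi_j)$ at a downward jump. Then $T$ gives mass $t_j-t_{j-1}$ to $J_j$. By (3.1) and $\sup|T-E|\le\varepsilon$, we have $S(\xi_j)\ge t_j$ at upward jumps and $S(\xi_j)\le t_j$ at downward jumps. Thus
$$a_j=\frac{S(\xi_j)-t_j}{s_{j+1}-s_j}\ge0,\qquad j=0,\dots,r .$$
Moreover
$$\ell_js_j-(t_j-t_{j-1})=\big(S(\xi_j)-t_j\big)-\big(S(\xi_{j-1})-t_{j-1}\big)=a_j(s_{j+1}-s_j)-a_{j-1}(s_j-s_{j-1}).$$
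This is (3.3) with $\mu=dT$ and $v=s$. $\square$

**Proof of Corollary 3.3.** Write $s=Kf$. The statement on modes is Lemma 3.1(b). For $g\in\mathcal M_k$ we have $Kg\in\mathcal M_k$ and $V^\pm(s-Kg)\le V^\pm(f-g)$, which gives the inequality for $\Lambda_k$. Jensen's inequality, with the missing mass of $K(x,\cdot)$ placed at $(0,0)$, gives
$$\varphi\big(Kf(x),Kg(x)\big)\le\int K(x,y)\,\varphi\big(f(y),g(y)\big)\,dy .$$
Integration over $x$ proves the inequality for $D_{\varphi,k}$.

Let $f$ be a probability density. For $g\in\mathcal F_k$ we have $V^\pm(f-g)=\frac12\|f-g\|_1$, so $2\Lambda_k(f)\le\Delta_k(f)$. Conversely, let $g\in\mathcal M_k$ be nonzero and put $\bar g=g/\int g$. If $\int g\le1$, then $V^+(f-\bar g)\le V^+(f-g)$. If $\int g\geq1$, the same holds for $V^-$. In either case $\|f-\bar g\|_1\le2\max V^\pm(f-g)$. For $g=0$ this maximum is $1$, and $\Delta_k(f)\le2$. $\square$

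### 6.2. Proofs of Theorem 4.1 and Corollary 4.2

**Lemma 6.1.** *For every $R$ of bounded variation,*
$$\|R\|_\kappa=\inf\{2\kappa\varepsilon+V(H):\ \varepsilon>0,\ \sup|R-H|\le\varepsilon\}.$$

**Proof.** The inequality "$\le$" follows from $|R(b)-R(a)|\le|H(b)-H(a)|+2\varepsilon$. Both sides are continuous in $R$ for the supremum norm. For the converse we may therefore assume that $R$ is piecewise constant with successive values $r_0,\dots,r_M$. By linear programming duality,
$$\min_h\Big\{2\kappa\max_i|r_i-h_i|+\sum_{i=1}^M|h_i-h_{i-1}|\Big\}=\max_{\phi}\sum_{i=1}^M\phi_i(r_i-r_{i-1}),$$
where the maximum is over the polytope
$$\phi_0=\phi_{M+1}=0,\qquad|\phi_i|\le1,\qquad w(\phi):=\sum_{i=0}^M|\phi_{i+1}-\phi_i|\le2\kappa .$$

We claim that its extreme points have integer entries. Call a maximal run of equal entries fractional if its value is not an integer. Small shifts of the fractional runs change $w$ linearly. If there are two such runs, some nontrivial shift and its negative both leave $w$ unchanged, so $\phi$ is not extreme.

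Suppose there is just one fractional run, with value $v$. If $v$ lies between the neighbouring values, a small shift leaves $w$ unchanged. Otherwise $w(\phi)$ differs from $\pm2v$ by an even integer, so that $w(\phi)<2\kappa$. In both cases the run can be shifted in both directions, and again $\phi$ is not extreme.

For an integer point, $w(\phi)/2$ is the number of maximal runs with value $1$ or $-1$. There are at most $\kappa$ of these, so the maximum is at most $\|R\|_\kappa$. $\square$

**Lemma 6.2.** *Let $0<\varepsilon\le1/2$, $T\in\mathcal T(E_n,\varepsilon)$ and $g\in\mathcal M_k$. There is a $g'\in\mathcal M_k$ with $V^\pm(S_\varepsilon-G')\le V^\pm(T-G)$.*

**Proof.** For $\varepsilon=1/2$ take $g'=0$. For $1/(2n)\le\varepsilon<1/2$ take $g'=Kg$, with $K$ from Theorem 3.2.

Let $\varepsilon<1/(2n)$. By (3.2), $S_\varepsilon$ has an atom of size $1/n-2\varepsilon$ at each $x_i$, and has mass $2\varepsilon$ spread uniformly on each gap $(x_i,x_{i+1})$. Let $g'$ be the average of $g$ on each gap and zero outside $[x_1,x_n]$. Then $g'\in\mathcal M_k$ by Lemma 3.1.

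Let $B$ be the union of the gaps on which $g$ has mass greater than $2\varepsilon$. As $T$ gives mass at most $2\varepsilon$ to each gap,
$$V^-(S_\varepsilon-G')=(G-S_\varepsilon)(B)\le(G-T)(B)\le V^-(T-G).$$
The set $A=[x_1,x_n]\setminus B$ is a disjoint union of intervals $[x_i,x_j]$ with $i\le j$. To such an interval $S_\varepsilon$ gives mass $(j-i+1)/n-2\varepsilon$, and $T$ gives at least this much. Hence
$$V^+(S_\varepsilon-G')=(S_\varepsilon-G)(A)\le(T-G)(A)\le V^+(T-G).\qquad\square$$

**Proof of Theorem 4.1.** We first show that
$$\Gamma_k(\varepsilon)=\inf\{V(T-G):\ T\in\mathcal T(E_n,\varepsilon),\ g\in\mathcal F_k\}.\tag{6.1}$$
For $g\in\mathcal M_k$ write $P=V^+(S_\varepsilon-G)$ and $N=V^-(S_\varepsilon-G)$. Then $P-N=1-2\varepsilon-\int g$, and the expression in braces in (4.1) equals
$$\psi(P,N)=\max\{P+N,\ 2P-2\varepsilon,\ 2N-2\varepsilon\}.$$
This is nondecreasing in both arguments.

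Let $T$ be in the tube, $g\in\mathcal F_k$ and $H=T-G$. Then $|H(\pm\infty)|\le\varepsilon$, so
$$|V^+(H)-V^-(H)|\le2\varepsilon.\tag{6.2}$$
Therefore $\psi(V^+(H),V^-(H))=V(H)$, and Lemma 6.2 gives $\Gamma_k(\varepsilon)\le V(H)$.

Conversely, let $g\in\mathcal M_k$. Averaging $g$ over the gaps and setting it to zero outside $[x_1,x_n]$ increases neither $P$ nor $N$, so we assume this has been done. If $\int g>1$, divide $g$ by its integral. This does not increase $N$. Afterwards $N-P=2\varepsilon$ and $\psi=2N-2\varepsilon$, so $\psi$ has not increased either. We may thus assume that $b=1-\int g\ge0$.

Let $\rho$ be the uniform density on $[x_1-L,x_n+L]$ and put $g_L=g+b\rho$. Then $g_L\in\mathcal F_k$. Let $\theta=\min(b,4\varepsilon)$. Let $T$ agree with $S_\varepsilon$ on $[x_1,x_n]$ and have density $\theta\rho$ outside this interval, with no further jumps. Outside the interval $S_\varepsilon$ equals $\varepsilon$ on the left and $1-\varepsilon$ on the right, and each tail of $T$ has mass at most $2\varepsilon$. So $T$ lies in the tube. Furthermore
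$$V(T-G_L)\le P+N+(b-\theta)+\frac{x_n-x_1}{2L}.$$
Since $b-\theta=(P-N-2\varepsilon)_+$, the right side is at most $\psi(P,N)+(x_n-x_1)/(2L)$. Letting $L\to\infty$ proves (6.1).

Now apply Lemma 6.1 to $R=E_n-G$, write $T=G+H$, and take the infimum over $g\in\mathcal F_k$. By (6.1) this gives (4.2). Radii $\varepsilon>1/2$ can be ignored because $\Gamma_k(1/2)=0$. $\square$

**Proof of Corollary 4.2.** Let $\zeta$ be a small fixed multiple of $\eta$. By (6.1), $\Gamma_k$ is nonincreasing. Restricting $\varepsilon$ to the multiples of $\zeta/\kappa$ and the value $1/2$ therefore raises the infimum in (4.2) by at most $2\zeta$. For each such $\varepsilon$ compute $S_\varepsilon$ by the algorithm of Davies and Kovac (2001), or from (3.2).

By the preceding proof, $g$ may be taken constant on the gaps, with $\int g\le1$. Let $\ell_j$ be the lengths of the gaps, and consider the levels $i\zeta/(n\ell_j)$ for $0\le i\le n/\zeta$ and $1\le j<n$. Rounding every value of $g$ down to the nearest level is a monotone operation, so it creates no modes. It changes $g$ by at most $\zeta$ in $L^1$.

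Run a dynamic program over the gaps from left to right. Its state consists of the current level, the number of modes so far, whether $g$ is rising or falling, and the accumulated value of $P$. Each contribution to $P$ is rounded up to a multiple of $\zeta/n$. For each state store the least attainable value of $N$. There are polynomially many states, and minimizing $\psi$ over the final ones gives an upper bound for $\Gamma_k(\varepsilon)$ with error $O(\zeta)$.

The construction of $g_L$ with $L=(x_n-x_1)/\zeta$ yields $g_k$ and $\tilde\delta_k$. Step functions on the gaps have fewer than $n$ peaks, so values $k>n$ need not be considered. $\square$

### 6.3. Proof of Theorem 4.3

The first lemma shows that an approximation may be assumed to have its extremes at extremes of the function approximated.

**Lemma 6.3.** *Let $u\ge0$ be a step function with more than $k$ peaks, and let $g\in\mathcal M_k$. There is a $g'\in\mathcal M_k$ with the following properties.*

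(i) *$g'$ is constant on the plateaus of $u$, and $V^\pm(u-g')\le V^\pm(u-g)$.*

(ii) *$g'$ has exactly $k$ peaks.*

(iii) *Each peak of $g'$ contains a peak of $u$ on which $g'=u$, and each trough of $g'$ contains a trough of $u$ on which $g'=u$.*

**Proof.** Average $g$ over the bounded plateaus of $u$ and set it to zero elsewhere. This keeps it in $\mathcal M_k$ and does not increase $V^\pm(u-g)$. Now regard $u$ and $g$ as vectors, padded with a zero at each end. Adjacent coordinates of $u$ are different.

Consider the vectors with at most $k$ peaks whose coordinates lie between those of $u$ and $g$. They form a nonempty compact set. Let $g'$ minimize $\sum_j|u_j-g'_j|$ over this set. Then (i) holds.

Changing one coordinate adds at most one peak. If $g'$ had fewer than $k$ peaks, minimality would therefore force $g'=u$, which is impossible. This proves (ii).

Let $Q$ be a peak of $g'$, of height $h$. Slightly raising a single coordinate in $Q$, or adjacent to $Q$, adds no peak. By minimality, $u_j\le g'_j$ at all these coordinates. Slightly lowering $g'$ on the whole of $Q$ adds no peak either, so $u_j=h$ for some $j\in Q$. The two neighbours of $u_j$ are at most $h$ and differ from $u_j$. Hence $j$ is a peak of $u$. For troughs the same argument applies with raising and lowering interchanged. $\square$

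**Lemma 6.4.** *Let $f\in\mathcal F_{k+m}$ be a step function. For $0<\varepsilon<1/2$ the tube $\mathcal T(F,\varepsilon)$ contains a taut function whose derivative $f_\varepsilon\not\equiv0$ satisfies*
$$\Lambda_k(f)\le\Lambda_k(f_\varepsilon)+2m\varepsilon .$$

**Proof.** Start with $f_0=f$. As $\varepsilon$ increases, lower each peak $Q$ at speed $2/|Q|$, raise each trough $Q$ at speed $2/|Q|$, and keep the other plateaus fixed. When adjacent plateaus reach the same height, merge them and continue.

There are finitely many mergers. They divide $[0,1/2)$ into phases $[\varepsilon_0,\varepsilon_1)$ during which the plateaus are fixed sets. The function $f_\varepsilon$ stays nonnegative, and its number of peaks does not increase. There is one more peak than there are troughs, so its mass is $1-2\varepsilon$.

Put $F_\varepsilon(x)=\varepsilon+\int_{-\infty}^xf_\varepsilon$. Within a phase, $\partial_\varepsilon F_\varepsilon$ equals $1$ at the upward jumps of $f_\varepsilon$ and $-1$ at the downward jumps. It is linear between jumps and constant in the two tails. A jump of $f_\varepsilon$ was present, with the same sign, at all earlier times. Integrating over $\varepsilon$ shows that $F_\varepsilon$ lies in $\mathcal T(F,\varepsilon)$ and satisfies (3.1).

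The map $\varepsilon\mapsto\Lambda_k(f_\varepsilon)$ is continuous. It therefore suffices to show, for $\varepsilon'<\varepsilon''$ in the same phase, that
$$\Lambda_k(f_{\varepsilon'})\le\Lambda_k(f_{\varepsilon''})+m\sigma,\qquad\sigma=2(\varepsilon''-\varepsilon').\tag{6.3}$$
Let $u=f_{\varepsilon''}$ have $p\le k+m$ peaks. If $p\le k$, the left side of (6.3) is zero. Otherwise let $g\in\mathcal M_k$ and take $g'$ from Lemma 6.3. We have
$$f_{\varepsilon'}=u+\sigma\sum_{Q\text{ peak of }u}\frac{\mathbf 1_Q}{|Q|}-\sigma\sum_{Q\text{ trough of }u}\frac{\mathbf 1_Q}{|Q|}.$$
Select $k$ peaks and $k-1$ troughs of $u$ as in (iii), one in each peak or trough of $g'$. Add the corresponding $2k-1$ terms to $g'$ and call the result $g^*$.

The function $g'$ is monotone between consecutive selected plateaus, and the added terms preserve this pattern. On the selected plateaus $g^*=f_{\varepsilon'}\ge0$. Hence $g^*\in\mathcal M_k$. The difference $f_{\varepsilon'}-g^*$ is $u-g'$ plus the remaining terms, of which $p-k$ are positive and $p-k$ are negative. Each has mass $\sigma$, so
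$$V^\pm(f_{\varepsilon'}-g^*)\le V^\pm(u-g)+m\sigma .$$
This proves (6.3). $\square$

**Proof of (a).** Both sides are 1-Lipschitz functions of $f$ in $L^1$. By Lemma 3.1(b), the normalized averages of $f$ over fine finite grids belong to $\mathcal F_{k+m}$, and they converge to $f$. So we may assume that $f$ is a step function.

Let $g\in\mathcal F_k$, $\varepsilon>0$ and $\sup|F-G-H|\le\varepsilon$. By Lemma 6.1 it is enough to prove that
$$2\kappa\varepsilon+V(H)\ge\Delta_k(f).$$
If $\varepsilon\ge1/2$, the left side is at least $3$ and there is nothing to prove. Otherwise apply Theorem 3.2 to $F_\varepsilon$ and $T=G+H$. This gives $f_\varepsilon-Kg=K(dH)$ with $Kg\in\mathcal M_k$. The bound (6.2) holds here too, so
$$2\Lambda_k(f_\varepsilon)\le2\max V^\pm(H)\le V(H)+2\varepsilon .$$
By Corollary 3.3 and Lemma 6.4,
$$\Delta_k(f)=2\Lambda_k(f)\le V(H)+2(2m+1)\varepsilon\le V(H)+2\kappa\varepsilon.\qquad\square$$

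**Proof of (b).** Let $\mu=1/(k+m)$ and $0<h\le1/4$. Let $f$ equal $\mu/h$ on $[j,j+h]$ for $j=1,\dots,k+m$, and zero elsewhere.

If $g\in\mathcal F_k$, at least $m$ of the intervals $(j-\frac12,j+\frac12)$ contain none of $\tau_1,\tau_3,\dots,\tau_{2k-1}$. On such an interval $g$ is nonincreasing and then nondecreasing. For almost every $x\in[j,j+h]$ it is therefore at least $g(x)$ on an interval of length $1/4$, which implies $g(x)\le4$. Thus $V^+(f-g)\ge m(\mu-4h)$, and
$$\Delta_k(f)\ge2m\mu-8mh .$$

Now let $g$ equal $m\mu/(m+1)$ on $[0,m+1)$ and agree with $f$ elsewhere. Then $g\in\mathcal F_k$ and $\|f-g\|_1\le2m\mu$. The function $f-g$ has $2m+1$ runs of alternating sign. For small $h$ each run has mass at least $b=(1-h)m\mu/(m+1)$.

Given $2m$ disjoint intervals, each with a sign, one of the $2m+1$ runs meets no interval of its own sign. Hence $d^{2m}(F,G)\le2m\mu-b$. For small $h$ this is less than $\Delta_k(f)$. $\square$

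**Proof of (c).** For $\tilde f\in\mathcal F_{k+m}$, part (a) and the Lipschitz property give
$$\delta_k^{2m+1}(F)\ge\Delta_k(\tilde f)-\|f-\tilde f\|_1\ge\Delta_k(f)-2\|f-\tilde f\|_1 .$$
Take the infimum over $\tilde f$. $\square$

### 6.4. Proof of Theorem 5.1

For a class $\mathcal A$ of sets with Vapnik–Chervonenkis dimension $v$, we have
$$\mathbb E\sup_{A\in\mathcal A}|E_n(A)-F(A)|\le C\sqrt{v/n}$$
[Devroye and Lugosi (2001), Chapters 3 and 4]. Unions of $\kappa$ intervals have $v=2\kappa$, and $d^\kappa(E_n,F)$ is at most twice the supremum over this class. Thus $\mathbb E\,d^\kappa(E_n,F)\le C\sqrt{\kappa/n}$.

Changing one observation changes $d^\kappa(E_n,F)$ by at most $2/n$. The bounded difference inequality therefore gives
$$q_\kappa\le C\sqrt{\kappa/n}+\sqrt{\frac2n\log\frac{\kappa(\kappa+1)}{1-\alpha}}.\tag{6.4}$$
By the triangle inequality,
$$|\delta_k^\kappa(E_n)-\delta_k^\kappa(F)|\le d^\kappa(E_n,F).\tag{6.5}$$

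For (a), suppose that $d^\kappa(E_n,F)\le\mathrm{qu}(n,\alpha,d^\kappa)$. Then $f$ is itself adequate, so $k_n\le p$, and (6.5) gives $\delta_{k_n}^\kappa(F)\le2\,\mathrm{qu}(n,\alpha,d^\kappa)$. By Theorem 4.3(a) the left side equals $\Delta_{k_n}(f)$; if $k_n=p$, both are zero.

Part (b) follows from (6.5), Theorem 4.3(a) and the bound on the expectation.

For (c), the event that $d^\kappa(E_n,F)\le q_\kappa$ for all $\kappa$ has probability at least $\alpha$. On this event (6.5) gives
$$\delta_k^{2m+1}(F)-2q_{2m+1}\le L_k\le\sup_\kappa\delta_k^\kappa(F)\le\Delta_k(f)$$
for all $k$ and $m$. Now apply Theorem 4.3(c) and (6.4). $\square$

### 6.5. Proof of Theorem 5.2

*The densities.* Let $f_0$ have $k$ spikes of height $1$ and length $1/(2k)$, separated by gaps on which it vanishes. The last spike is followed immediately by consecutive blocks $B_1,\dots,B_m$, where $B_j$ has length $2j$ and height $1/(4mj)$. Each block has mass $1/(2m)$.

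For $\theta\in[-t,t]^m$, obtain $f_\theta$ by multiplying $f_0$ by $1-\theta_j$ on the left half of $B_j$ and by $1+\theta_j$ on the right half. We claim that, for $t\le t_0(k,m)$, we have $f_\theta\in\mathcal F_{k+m}$ and
$$\Delta_k(f_\theta)=\frac1{2m}\sum_{j=1}^m\theta_j^+.\tag{6.6}$$
For small $t$ the heights of different blocks remain separated, so each block adds at most one mode. Flattening the blocks with $\theta_j>0$ proves "$\le$" in (6.6).

For the converse it suffices to consider $g\in\mathcal F_k$ with $\|f_\theta-g\|_1\le t$. Average $g$ over the spikes, the gaps and the half blocks. The result lies in $\mathcal M_k$ and is no further from $f_\theta$. For small $t$ it has a peak at each of the $k$ spikes, so it is nonincreasing along the blocks. Its error on $B_j$ is then at least $\theta_j^+/(2m)$. This proves (6.6).

*Two priors.* We use the following consequence of Bernstein's theorem on the polynomial approximation of $|x|$ [see Cai and Low (2011), Lemma 1]. There is a $c_0>0$ such that, for each $L\ge1$, there are probability measures $\nu_0$ and $\nu_1$ on $[-1,1]$ with the same moments up to order $L$ and with
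$$\int x^+\,d\nu_1-\int x^+\,d\nu_0\ge c_0/L .$$
Take $L=\lceil\log(10m)\rceil$ and $t^2=2mL/(e^3n)$. Then $t\le t_0(k,m)$ for $n\ge n_0(k,m)$. Under prior $i$ let the $\theta_j/t$ be independent with law $\nu_i$.

Condition on the spike or block containing each observation; the law of these labels does not depend on $\theta$. If $B_j$ contains $N$ observations, the remaining information on $\theta_j$ consists of $N$ signs $y_1,\dots,y_N$ with mean $\theta_j$. Relative to fair signs, their likelihood is
$$\prod_{i=1}^N(1+\theta_jy_i)=\sum_{A\subset\{1,\dots,N\}}\theta_j^{|A|}\prod_{i\in A}y_i .$$
The products on the right are orthonormal. The total variation distance between the two mixtures for this block is therefore at most
$$\Big(\sum_{l>L}\binom Nl t^{2l}\Big)^{1/2}.$$
Since $\mathbb E\binom Nl\le(n/2m)^l/l!$ and $l!\ge(l/e)^l$, its expectation is at most
$$\Big(\sum_{l>L}\frac{(L/e^3)^l}{l!}\Big)^{1/2}\le\Big(\sum_{l>L}e^{-2l}\Big)^{1/2}\le e^{-L}.$$
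Given the labels, the blocks are independent under each mixture. The two laws of the whole sample are thus at total variation distance at most $me^{-L}\le1/10$.

*Conclusion.* By (6.6), the two prior means of $\Delta_k(f_\theta)$ differ by at least $D=c_0t/(2L)$, and each prior variance is at most $t^2/(16m)$. By Chebyshev's inequality, $\Delta_k(f_\theta)$ is within $D/4$ of its prior mean except with probability $4L^2/(c_0^2m)$. This is at most $1/10$ once $m$ exceeds an absolute constant $m_0$.

Suppose an estimator had error less than $D/4$ with probability greater than $3/4$ for every $f_\theta$. Comparing it with the midpoint of the two means would give a test whose error probabilities sum to less than $7/10$. This sum is at least $9/10$, a contradiction. As $D$ is of order $\sqrt{m/(n\log(em))}$, the theorem follows for $m>m_0$.

For $m\le m_0$ use the construction with a single block, and compare $\theta_1=0$ with $\theta_1=1/(2\sqrt n)$. Both densities lie in $\mathcal F_{k+1}\subset\mathcal F_{k+m}$, and their values of $\Delta_k$ differ by $1/(4\sqrt n)$. The $\chi^2$ divergence between the two samples is at most $e^{1/8}-1$, so their total variation distance is less than $1/5$. The same testing argument completes the proof. $\square$

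## References

Acharya, J., Diakonikolas, I., Li, J. and Schmidt, L. (2017). Sample-optimal density estimation in nearly-linear time. *Proc. 28th ACM–SIAM Symposium on Discrete Algorithms*.

Bauer, U., Munk, A., Sieling, H. and Wardetzky, M. (2017). Persistence barcodes versus Kolmogorov signatures: Detecting modes of one-dimensional signals. *Found. Comput. Math.* **17**. arXiv:1404.1214.

Bonforte, M. and Figalli, A. (2012). Total variation flow and sign fast diffusion in one dimension. *J. Differential Equations* **252**.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* **39**.

Canonne, C. L., Diakonikolas, I., Gouleakis, T. and Rubinfeld, R. (2018). Testing shape restrictions of discrete distributions. *Theory Comput. Syst.* **62**. arXiv:1507.03558.

Chaudhuri, P. and Marron, J. S. (2000). Scale space view of curve estimation. *Ann. Statist.* **28**.

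Daskalakis, C., Diakonikolas, I. and Servedio, R. A. (2014). Learning $k$-modal distributions via testing. *Theory Comput.* **10**. arXiv:1107.2700.

Daskalakis, C., Diakonikolas, I., Servedio, R. A., Valiant, G. and Valiant, P. (2013). Testing $k$-modal distributions: Optimal algorithms via reductions. *Proc. 24th ACM–SIAM Symposium on Discrete Algorithms*. arXiv:1112.5659.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29**.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* **32**. arXiv:math/0410071.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley, New York.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer, New York.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Ann. Statist.* **16**.

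Dümbgen, L. and Kovac, A. (2009). Extensions of smoothing via taut strings. *Electron. J. Stat.* **3**. arXiv:0803.2931.

Dümbgen, L. and Walther, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36**. arXiv:0706.3968.

Hartigan, J. A. (2000). Testing for antimodes. In *Data Analysis: Scientific Modeling and Practical Application*. Springer, Berlin.

Hartigan, J. A. and Hartigan, P. M. (1985). The dip test of unimodality. *Ann. Statist.* **13**.

Kirisits, C., Scherzer, O. and Setterqvist, E. (2019). Invariant $\varphi$-minimal sets and total variation denoising on graphs. *SIAM J. Imaging Sci.* **12**. arXiv:1807.10514.

Kruglyak, N. and Setterqvist, E. (2016). Discrete taut strings and real interpolation. *J. Funct. Anal.* **270**.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113**.

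Li, H., Munk, A., Sieling, H. and Walther, G. (2020). The essential histogram. *Biometrika* **107**. arXiv:1612.07216.

Łochowski, R. M. (2013). On a generalisation of the Hahn–Jordan decomposition for real càdlàg functions. *Colloq. Math.* **132**.

Müller, D. W. and Sawitzki, G. (1991). Excess mass estimates and tests for multimodality. *J. Amer. Statist. Assoc.* **86**.

Scherzer, O., Grasmair, M., Grossauer, H., Haltmeier, M. and Lenzen, F. (2009). *Variational Methods in Imaging*. Springer, New York.

Steidl, G., Weickert, J., Brox, T., Mrázek, P. and Welk, M. (2004). On the equivalence of soft wavelet shrinkage, total variation diffusion, total variation regularization, and SIDEs. *SIAM J. Numer. Anal.* **42**.

Vogel, C. R. and Oman, M. E. (1996). Iterative methods for total variation denoising. *SIAM J. Sci. Comput.* **17**.
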